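# The Learning Threshold of Cost-Aware Cascading Bandits with Latent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-aware cascading bandits with dependent outcomes. Each round has one of $m$ hidden types, and the outcomes of the $L$ options are independent only given the type. We assume that an optimal list tests at most $H$ options in expectation, which holds when the costs are bounded away from zero. Let $d_m$ be the largest $d$ for which a mixture of $m$ product distributions on $d$ bits can be $(d-1)$-wise independent without being independent. For $m\ge2$, $H\ge2$ and $L>d_m$, we prove that the minimax regret is $\Omega(\min\{T,\sqrt{L^{d_m}T}\})$ and $O(HT(L^{d_m}/T)^{\alpha})$, where $\alpha>0$ and the constants depend only on $m$. For fixed $m$ and $H$, the regret can therefore be made $o(T)$ if and only if $T/L^{d_m}\to\infty$. We then show that $d_2=d_3=2$, $d_4=d_5=3$, and
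$$\Omega(m^{2/3})\le d_m\le O(m/\log m).$$
Earlier work on mixtures of product distributions gives $\Omega(\sqrt m)$ and $O(m)$. Our lower bound on $d_m$ places the types on a real algebraic curve of large genus. The exact growth of $d_m$ and the optimal value of $\alpha$ remain open.

## 1 Introduction

In cost-aware cascading bandits (CCB), a learner tests options in an order of its choice, pays for each test, and stops at the first success [Zhou et al., 2018]. A standard application is handover in cellular networks, where a device measures neighboring cells until one is acceptable [Wang et al., 2019]. Another is medical treatment, where interventions are tried until one works.

Tamakoshi and Ito [2026] proved regret bounds for CCB that allow zero-cost and sure-success options. Their model retains the assumption that outcomes are independent, which is doubtful in both applications. The position of a device affects all of its links, and the condition of a patient affects the response to every treatment. A failure then says something about the remaining options, and sorting by the ratio of success probability to cost need not be optimal.

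The simplest model of this effect is a hidden type with $m$ possible values. It has only $O(mL)$ parameters, so one might hope that about $mL$ rounds suffice to learn a good list. We show that this is false already for $m=2$.

In this work, we determine the order in $L$ of the number of rounds required, for every fixed $m\ge2$. The one condition is that an optimal list tests a bounded number of options in expectation. The answer is $L^{d_m}$, where $d_m$ is the length of the longest noisy parity that is a mixture of $m$ product distributions (Theorems 1 and 2). Two types require order $L^2$ rounds and four types require order $L^3$. In general, $d_m$ grows at least like $m^{2/3}$ and is $o(m)$ (Theorem 3). Table 1 lists the results.

**Table 1.** Regret bounds and bounds on the exponent $d_m$.

| Paper | Result | Assumptions | Bound |
|---|---|---|---|
| Tamakoshi and Ito [2026] | CC-UCBv2 | $m=1$ | $\tilde O(L\sqrt T)$ |
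| Tamakoshi and Ito [2026] | Lower bound | $m=1$ | $\Omega(\sqrt{LT})$ |
| This work | CC-Anchor | $m\ge2$, Assumption 1 | $O(HT(L^{d_m}/T)^\alpha)$† (Th. 1) |
| This work | Lower bound | $m\ge2$, $L>d_m$ | $\Omega(\min\{T,\sqrt{L^{d_m}T}\})$† (Th. 2) |
| Chen and Moitra [2019] | Exponent‡ | none | $\Omega(\sqrt m)\le d_m\le O(m)$ |
| This work | Exponent | none | $\Omega(m^{2/3})\le d_m\le O(m/\log m)$ (Th. 3) |

† The constants and $\alpha>0$ depend only on $m$. ‡ Restated in our notation.

The lower bound hides $d_m$ options that behave like all the others unless they are tested together. The algorithm shows that this is the only obstacle. It repeatedly searches for a dependent group of at most $d_m$ options and conditions on their outcomes. Each such group reveals information about the type, so the number of searches does not depend on $L$. Once no dependent group of size $d_m$ remains, larger groups are nearly independent as well.

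Bounding $d_m$ is a moment problem. For the construction, we use functions on a plane curve that share one pole and otherwise have distinct real poles. A large genus prevents any nonconstant combination of their products from being bounded below, and convex separation then produces the mixture. For the converse, we exchange options one at a time and track the dimension of the span of their products.

## 2 Related Literature

Cascading bandits were introduced by Kveton et al. [2015], and Vial et al. [2022] found their minimax regret up to logarithmic factors. Zhou et al. [2018] added costs, and Tamakoshi and Ito [2026] sharpened the analysis through a decomposition over intermediate policies. Recent bounds with square-root dependence on the number of options cover Pandora's box [Liu et al., 2025], series testing [Hu and Ghuge, 2026], and threshold function evaluation [Harada et al., 2026]. These results concern independent outcomes.

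For arbitrary dependence, Radlinski et al. [2008] and Streeter and Golovin [2008] compete with a constant-factor approximation of the best list. We compete with the best list itself.

Learning mixtures of product distributions was studied by Feldman et al. [2008] and by Chen and Moitra [2019]. The latter work is the closest to Theorem 3. It shows that moments of order $O(m)$ determine a mixture with $m$ components. It also constructs a mixture that hides a parity of length $\Omega(\sqrt m)$, and derives a statistical query lower bound from it. To our knowledge, these were the best bounds on $d_m$.

The same gap appears in reward-mixing Markov decision processes. There, the known exponent of the number of state–action pairs lies between $\Omega(\sqrt m)$ and $2m-1$ [Kwon et al., 2023], and the lower bound also rests on moment matching. If an arm can be pulled repeatedly under one type, the degree of the dependence on the number of arms need not grow with $m$ [Kwon et al., 2022]. In CCB, each option is tested at most once per round.

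We borrow three further ideas. Conditioning on a few variables to remove correlation is known as pinning [Montanari, 2008, Raghavendra and Tan, 2012]. Median elimination is due to Even-Dar et al. [2006]. Quadrature rules supported on plane curves have been studied, for example, by Riener and Schweighofer [2018].

## 3 Problem Setting

There are $L$ options and $m$ types. In each round, a type $Z\in[m]$ is drawn from a distribution $w$. Given $Z=z$, the outcomes $X_i\sim\mathrm{Bernoulli}(\theta_{z,i})$, $i\in[L]$, are independent. The costs $Y_i\in[0,1]$ have means $c_i$ and are independent of each other, of the type, and of the outcomes. Rounds are i.i.d. The learner knows $m$ but not $w$, $\theta$ or $c$, and never observes $Z$. The case $m=1$ is the usual CCB model.

In round $t$, the learner chooses a list $I_t$ of distinct options and tests them in order until the first success. It observes the outcomes and costs of the tested options. Its reward is the success indicator minus the total cost paid.

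For $B\subseteq[L]$, let
$$f(B):=\mathbb P(X_i=0\ \ \forall i\in B)=\sum_z w_z\prod_{i\in B}(1-\theta_{z,i}).$$
Write $I_{\le k}$ for the set of the first $k$ options of $I$. A list of length $n$ has expected reward
$$\mu(I)=1-f(I_{\le n})-\sum_{k=1}^{n}c_{I(k)}f(I_{\le k-1}).\tag{1}$$
With $I^*$ a maximizer of $\mu$, the regret is $R_T:=\mathbb E\sum_{t=1}^T(\mu(I^*)-\mu(I_t))$.

An *$m$-mixture* is a mixture of at most $m$ product distributions on bits. Logarithms are natural.

**Definition 1 (Hidden parity).** A hidden parity of order $d\ge2$ on $m$ types consists of a probability distribution on $[m]$ and functions $u_1,\dots,u_d:[m]\to\mathbb R$ such that, with $u_B:=\prod_{j\in B}u_j$,
$$\mathbb E[u_B]=0\quad\text{for }\varnothing\ne B\subsetneq[d],\qquad \mathbb E[u_{[d]}]\ne0.$$

**Definition 2 (Exponent).** For $m\ge2$, let $d_m$ be the largest order of a hidden parity on $m$ types.

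Theorem 3 shows that $2\le d_m<\infty$. This definition agrees with the one in the abstract. Given an $m$-mixture, put $u_j(z)=\theta_{z,j}-\mathbb E X_j$. Then $\mathbb E[u_B]=\mathbb E\prod_{j\in B}(X_j-\mathbb EX_j)$, and a set of bits is independent exactly when this vanishes for all its nonempty subsets. Conversely, a hidden parity can be rescaled so that $\theta_{z,j}=(1-u_j(z))/2$ are probabilities.

Applying this to a minimal dependent set of bits gives the following fact.
$$\text{An }m\text{-mixture that is }d_m\text{-wise independent is independent.}\tag{2}$$

## 4 Analysis of CC-AnchorWrite $d=d_m$, and let $P_U$ be the law of $X_U=(X_i)_{i\in U}$.

**Definition 3 (Residual dependence).** For disjoint $S,D\subseteq[L]$, let
$$\Pi_{S,D}(x,y):=P_S(x)\prod_{i\in D}\mathbb P(X_i=y_i\mid X_S=x),\qquad \mathrm{dep}(D\mid S):=\|P_{S\cup D}-\Pi_{S,D}\|_1.$$
Let $\Gamma(S)$ be the maximum of $\mathrm{dep}(D\mid S)$ over $D\subseteq[L]\setminus S$ with $|D|\le d$. Conditional laws given null events are chosen arbitrarily.

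### 4.1 Main Algorithmic Components

CC-Anchor (Algorithm 1) explores and then commits to one list. It has three components.

The first estimates $P_U$ for a small set $U$. Cascading feedback never shows two successes in one round, so this law cannot be sampled directly. However, playing a set $B$ gives a Bernoulli sample with mean $f(B)$, and the values $f(B)$ with $|B|\le2m-1$ determine $P_U$.

The second builds a set $S$ of *anchors*. In each stage, every group $D$ of at most $d$ other options is treated as an arm whose reward is an estimate of $\mathrm{dep}(D\mid S)$. A nearly best group is added to $S$.

The third estimates each remaining option's law given $X_S$. It then chooses a list as if these options were independent given $X_S$.

### 4.2 Assumption and Theoretical Guarantees

**Assumption 1.** For some $H\ge1$, an optimal list tests at most $H$ options in expectation.

If $c_i\ge\epsilon>0$ for all $i$, this holds with $H=1/\epsilon$. Indeed, $\mu(I^*)\ge0$, so an optimal list has expected cost at most one. The assumption allows sure-success options.

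**Theorem 1.** *Fix $m\ge2$. There are $C,\alpha>0$, depending only on $m$, such that for all $L$ and $T$ and every instance satisfying Assumption 1, the regret of CC-Anchor satisfies*
$$R_T\le CHT\left(\frac{L^{d_m}}{T}\right)^{\alpha}.$$
*The algorithm uses $m$ and $T$ but not $H$.*

**Proof sketch.** The full proof is in Appendix C.

*Few stages suffice.* Adding $D$ to the anchors lowers the conditional entropy of $Z$ by at least $\mathrm{dep}(D\mid S)^2/(2d)$. This entropy starts at no more than $\log m$. Hence $\Gamma(S)$ is small at a typical stage.

*Small groups control large groups.* Given $X_S$, the other outcomes still form an $m$-mixture. A quantitative form of (2) shows that any $K$ of them are nearly independent when $\Gamma(S)$ is small enough.

*Balancing the two losses.* Restricting to lists of length $K$ loses at most $H/K$ per round. Exploration takes $L^dK^{O(1)}$ rounds, and choosing $K$ gives the bound.

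## 5 Minimax Lower Bound

**Theorem 2.** *Fix $m\ge2$. There is $c>0$, depending only on $m$, with the following property. For all $L>d_m$, all $T\ge1$ and every algorithm, some instance with $m$ types has*
$$R_T\ge c\min\{T,\sqrt{L^{d_m}T}\}.$$
*In this instance all costs equal $1/4$, and Assumption 1 holds with $H=2$.*

*Proof.* Take a hidden parity of order $d=d_m$. By rescaling, and changing the sign of $u_1$ if needed, we may assume that $|u_j|\le1$ and $\mathbb E[u_{[d]}]=-\rho_0$ with $\rho_0\in(0,1/2]$. Shrinking $u_1$ replaces $\rho_0$ by any $\rho\in(0,\rho_0]$.

For each $d$-set $A=\{a_1,\dots,a_d\}\subseteq[L]$, set $\theta_{z,a_j}=(1-u_j(z))/2$, and set $\theta_{z,i}=1/2$ for $i\notin A$. Then
$$f_A(B)=2^{-|B|}\big(1-\rho\,\mathbf 1\{A\subseteq B\}\big).\tag{3}$$
Every list tests at most two options in expectation. The null instance has $f_0(B)=2^{-|B|}$.

*Loss per round.* Let $k_A(I)$ be the least $k$ with $A\subseteq I_{\le k}$, or $\infty$ if there is none. By (1), a list of length $n$ has
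$$\mu_A(I)=\begin{cases}\frac12+\rho\,2^{-k_A(I)-1}-(1-\rho)2^{-n-1},&k_A(I)<\infty,\\[2pt] \frac12-2^{-n-1},&k_A(I)=\infty.\end{cases}$$
Compare $I$ with a list of length $L$ that starts with $A$. Every round with $k_A(I)\ne d$ loses at least $\rho\,2^{-d-2}$.

*Information per round.* By (3), the probability of a failure at position $k$, given that it is reached, is $1/2$ unless $k=k_A(I)$. At that position it is $(1-\rho)/2$. The KL divergence of one round from the null instance to instance $A$ is therefore
$$2^{1-k_A(I)}\cdot\tfrac12\log\frac1{1-\rho^2}\le2\rho^2\,2^{-k_A(I)}.$$
For every list $I$,
$$\sum_A2^{-k_A(I)}\le\sum_{k\ge d}\binom{k-1}{d-1}2^{-k}=1.$$
By the chain rule, the laws of the $T$-round history satisfy $\sum_A\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le2\rho^2T$.

*Averaging.* We finish as in Auer et al. [1995]. Let $N=\binom Ld\ge3$, and let $T_A$ count the rounds with $k_A(I_t)=d$. Since $\sum_AT_A\le T$, Pinsker's and Jensen's inequalities give
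$$\frac1N\sum_A\mathbb E_A[T_A]\le\frac TN+T\rho\sqrt{\frac TN}.$$
For $\rho=\min\{\rho_0,\frac13\sqrt{N/T}\}$, this is at most $2T/3$. Some $A$ thus has $R_T\ge\rho\,2^{-d-2}T/3$. The claim follows from $N\ge(L/d)^d$. □

Theorems 1 and 2 together locate the threshold, with no logarithmic gap.

**Corollary 1.** *Fix $m\ge2$ and $H\ge2$. Let $R^*(L,T)$ be the minimax regret over instances with $m$ types that satisfy Assumption 1. Along any sequence of pairs $(L,T)$ with $L>d_m$,*
$$R^*(L,T)/T\to0\quad\Longleftrightarrow\quad T/L^{d_m}\to\infty.$$

## 6 Bounds on the Exponent

**Theorem 3.** *Let $d\ge2$.*

*(a) A hidden parity of order $d$ exists on at most $(d+1)(\sqrt{2d}+3)$ types.*

*(b) Every hidden parity of order $d$ has at least $1+(d-1)\log(d/2)$ types.*

*Consequently, as $m\to\infty$,*
$$(2^{-1/3}-o(1))\,m^{2/3}\le d_m\le(1+o(1))\frac{m}{\log m}.$$
*Moreover, $d_2=d_3=2$ and $d_4=d_5=3$.*

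**Proof sketch.** The full proof is in Appendix D.

*Construction.* Take a smooth plane curve of degree $r$ and $d$ lines $\ell_j=0$ through one of its points. The products of the functions $1/\ell_j$ span a space of dimension $O(rd)$ on the curve. The genus is about $r^2/2$. Once it reaches $d$, the point and lines can be chosen so that only constants in this space are bounded below on the real points. Every normalized linear functional on the space is then an average over $O(rd)$ points, and $r=O(\sqrt d)$ suffices.

*Converse.* Let $V_A$ be the span of $\{u_B:B\subseteq A\}$. For disjoint $A$ and $A'$ that do not cover $[d]$, the spaces $V_A$ and $V_{A'}$ share only the constants. Moving from $A$ to $A'$ one element at a time shows that the average dimension over $k$-sets grows at least like $k\log k$.

Part (a) also raises the exponent in the statistical query lower bound of Chen and Moitra [2019] from $\Omega(\sqrt m)$ to $\Omega(m^{2/3})$. Our accuracy parameter depends only on $m$ but is not explicit. A statistical query of tolerance $\tau$ returns the mean of a function $\psi:\{0,1\}^n\to[-1,1]$ up to an error $\tau$.

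**Corollary 2.** *Fix $m\ge2$, and let $\rho_0$ be as in Section 5. Suppose that a deterministic algorithm learns every $m$-mixture on $n$ bits to total variation error less than $\rho_0/4$ from $Q$ queries of tolerance $\tau$. Then $Q/\tau^2\ge\binom n{d_m}-1$.*

*Proof.* We use the parity argument of Blum et al. [1994]. The outcome laws in Section 5, with $L=n$ and $\rho=\rho_0$, are $2^{-n}(1-\rho_0(-1)^{\sum_{i\in A}x_i})$. Their pairwise total variation distances equal $\rho_0/2$. Answer each query with its mean under the uniform law. By Parseval's identity, one answer is invalid for at most $\tau^{-2}$ sets $A$. If the claimed inequality fails, two of the laws are consistent with all answers, and the output cannot be accurate for both. □

## 7 Limitations

First, the bounds match at the threshold but not in the rate beyond it. The lower bound corresponds to $\alpha=1/2$. Our $\alpha$ comes from the Łojasiewicz inequality and is smaller. The constants are not explicit and may grow quickly with $m$.

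Second, although $d_m$ is the exact exponent, its growth is determined only between $m^{2/3}$ and $m/\log m$.

Third, Corollary 1 keeps $H$ fixed and assumes that costs do not depend on the type. It does not cover optimal lists whose expected number of tests grows with $L$.

Finally, CC-Anchor is designed to establish the statistical threshold. We do not claim that it is computationally practical, and we report no experiments.

## 8 Conclusion

For a fixed number $m\ge2$ of latent types and a bounded expected number of tests, learning in CCB takes order $L^{d_m}$ rounds. The exponent is the length of the longest parity that $m$ types can hide, and it lies between $\Omega(m^{2/3})$ and $O(m/\log m)$. No sublinear regret bound of the form $\mathrm{poly}(L,m)\,T^{1-a}$ with a fixed $a>0$ is therefore possible.

## A Algorithms

We use the following guarantee of median elimination [Even-Dar et al., 2006]. Given $N$ arms with i.i.d. rewards in $[0,1]$ and $\eta\le1/2$, it makes $O(N\eta^{-2}\log(1/\eta))$ pulls. With probability at least $1-\eta$, it returns an arm whose mean is within $\eta$ of the largest.

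Below, $d=d_m$. The constant $\beta$ comes from Lemma 2, and $\alpha$ is fixed in Appendix C. Both depend only on $m$.

**Algorithm 1: CC-Anchor**

1. If $T<L^d$, play the empty list in every round. Otherwise set
$$K=\lceil(T/L^d)^\alpha\rceil+1,\qquad \eta=K^{-(m+d+2)/\beta},\qquad J=\lceil\eta^{-2}\rceil,\qquad S_0=\varnothing.$$
2. For $j=0,\dots,J-1$:
   - Take as arms all $D\subseteq[L]\setminus S_j$ with $|D|\le d$.
   - To pull $D$, run $\mathrm{Fit}(S_j\cup D,\eta)$. The *score* is $\mathrm{dep}(D\mid S_j)$ computed under the fitted law, and the reward is half the score.
   - Let $D_j$ be the output of median elimination, and set $S_{j+1}=S_j\cup D_j$.
3. Set $S=S_j$ for a uniformly random $j\in\{0,\dots,J-1\}$.
4. With $\gamma=\eta/(L+1)$, compute $Q=\mathrm{Fit}(S,\gamma)$ and $Q_i=\mathrm{Fit}(S\cup\{i\},\gamma)$ for each $i\notin S$. Play each option alone for $\lceil\eta^{-2}\log(2L/\eta)\rceil$ rounds, and let $\hat c_i$ be its average cost.
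5. For $B\subseteq[L]$, define
$$\hat f(B)=\sum_{x\in\{0,1\}^S:\ x_{B\cap S}=0}Q(x)\prod_{i\in B\setminus S}Q_i(X_i=0\mid x).$$
Define $\hat\mu$ by (1), using $\hat f$ and $\hat c$. In all remaining rounds, play a list $\hat I$ that maximizes $\hat\mu$ among lists of length at most $K$.

**Algorithm 2: $\mathrm{Fit}(U,\gamma)$**

1. Let $\mathcal B=\{B\subseteq U:|B|\le2m-1\}$ and $\xi=\frac12\eta\,(4|U|+1)^{-(2m-1)}$.
2. Play each $B\in\mathcal B$, in any order of its options, for $\lceil\xi^{-2}\log(2|\mathcal B|/\gamma)\rceil$ new rounds. Let $\bar f(B)$ be the fraction of these rounds without a success.
3. Return an $m$-mixture $Q$ on $\{0,1\}^U$ that minimizes $\max_{B\in\mathcal B}|Q(X_B=0)-\bar f(B)|$.

## B Auxiliary Lemmas

In Appendices B and C, $C$ denotes a constant that depends only on $m$ and may change from line to line.

Bounds like the first lemma appear in Chen and Moitra [2019] and Kwon et al. [2023]. We include a short proof.

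**Lemma 1 (Short lists determine a mixture).** *Let $\sigma$ be a real linear combination of $s\ge1$ product distributions on $n\ge0$ bits, and let $F(B)=\sigma(\{x:x_B=0\})$. Then*
$$\|\sigma\|_1\le(4n+1)^{s-1}\max_{|B|<s}|F(B)|.$$

*Proof.* Let $M$ be the maximum. We use induction on $s$. For $s=1$, we have $\|\sigma\|_1=|F(\varnothing)|$.

For $s>1$, write $\sigma=\sum_{z\le s}\sigma_z\bigotimes_i\nu_{z,i}$ and $q_{z,i}=\nu_{z,i}(0)$. Replace the factors of each product by those of product $s$, one coordinate at a time. This gives
$$\sigma=F(\varnothing)\bigotimes_i\nu_{s,i}+\sum_{k=1}^n\Big(\bigotimes_{i<k}\nu_{s,i}\Big)\otimes(\delta_0-\delta_1)\otimes\sigma^{(k)},$$
where
$$\sigma^{(k)}=\sum_{z<s}\sigma_z(q_{z,k}-q_{s,k})\bigotimes_{i>k}\nu_{z,i}.$$
For $B\subseteq\{k+1,\dots,n\}$, the mass of $\{x_B=0\}$ under $\sigma^{(k)}$ is $F(B\cup\{k\})-q_{s,k}F(B)$. Its absolute value is at most $2M$ when $|B|<s-1$. By induction, $\|\sigma^{(k)}\|_1\le2M(4n+1)^{s-2}$. Hence
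$$\|\sigma\|_1\le M+4nM(4n+1)^{s-2}\le(4n+1)^{s-1}M.\qquad\square$$

For a law $P$ on bits, let $P^\times$ be the product of its one-bit marginals.

**Lemma 2 (Small groups control large groups).** *There is $\beta\in(0,1]$, depending only on $m$, such that every $m$-mixture $P$ on $n$ bits satisfies*
$$\|P-P^\times\|_1\le C(4n+1)^m\max_{|D|\le d_m}\|P_D-P_D^\times\|_1^{\beta}.$$

*Proof.* We use the Łojasiewicz inequality [Bochnak et al., 1998, Corollary 2.6.7]. If $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ implies $G=0$, then $|G|^N\le C'|F|$ for some $C'$ and some integer $N\ge1$.

First let $n=m$. Apply this to $G=\|P-P^\times\|_1$ and $F=\max_{|D|\le d_m}\|P_D-P_D^\times\|_1$, as functions of $(w,\theta)$. The condition on their zeros is (2). We obtain $G\le CF^\beta$ with $\beta=1/N$. Padding with constant bits gives the same bound for $n<m$.

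For general $n$, the measure $P-P^\times$ is a combination of $m+1$ products. Lemma 1 gives
$$\|P-P^\times\|_1\le(4n+1)^m\max_{|B|\le m}\|P_B-P_B^\times\|_1.$$
Apply the first case to each $P_B$. □

**Lemma 3 (Pinning).** *Let $D_0,\dots,D_{J-1}$ be disjoint sets of size at most $d$, and let $S_j=D_0\cup\dots\cup D_{j-1}$. Then*
$$\sum_{j<J}\mathrm{dep}(D_j\mid S_j)^2\le2d\log m.$$

*Proof.* Write $\mathrm{MI}$ for mutual information. For $D=\{i_1,\dots,i_n\}$ disjoint from $S$, Pinsker's inequality and the chain rule give
$$\mathrm{dep}(D\mid S)^2\le2\,\mathrm{KL}(P_{S\cup D}\|\Pi_{S,D})=2\sum_{k=1}^n\mathrm{MI}(X_{i_k};X_{i_1},\dots,X_{i_{k-1}}\mid X_S).$$
The outcomes are independent given $Z$. By data processing, each summand is at most $\mathrm{MI}(Z;X_D\mid X_S)$. Finally,
$$\sum_{j<J}\mathrm{MI}(Z;X_{D_j}\mid X_{S_j})=\mathrm{MI}(Z;X_{S_J})\le\log m.\qquad\square$$

**Lemma 4 (Plug-in error).** *Let $Q$ and $Q_i$, $i\in D$, be laws with $\|Q-P_S\|_1\le\eta$ and $\|Q_i-P_{S\cup\{i\}}\|_1\le\eta$. Then the law $\hat\Pi(x,y)=Q(x)\prod_{i\in D}Q_i(y_i\mid x)$ satisfies*
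$$\|\hat\Pi-\Pi_{S,D}\|_1\le(2|D|+1)\eta.$$

*Proof.* Replacing $Q$ by $P_S$ changes $\hat\Pi$ by at most $\eta$. Now replace the conditional laws one at a time. The change caused by option $i$ is
$$\sum_{x,y_i}\big|P_S(x)Q_i(y_i\mid x)-P_{S\cup\{i\}}(x,y_i)\big|\le\|P_S-(Q_i)_S\|_1+\|Q_i-P_{S\cup\{i\}}\|_1\le2\eta.\qquad\square$$

## C Proof of Theorem 1

If $T<L^d$, then $R_T\le T$ and the bound holds. Assume that $T\ge L^d$. We first analyze the algorithm for an arbitrary integer $K\ge2$, with $\eta$ and $J$ defined from $K$ as in line 1. We let exploration run to completion even if it passes round $T$. This can only increase the regret.

**Step 1: accuracy of Fit.** By Hoeffding's inequality, with probability at least $1-\gamma$, we have $|\bar f(B)-f(B)|\le\xi$ for all $B\in\mathcal B$. The true law $P_U$ is a candidate in the minimization. The output $Q$ therefore satisfies $|Q(X_B=0)-f(B)|\le2\xi$ on $\mathcal B$. Lemma 1 with $s=2m$ gives
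$$\|Q-P_U\|_1\le\eta\quad\text{with probability at least }1-\gamma.\tag{4}$$

**Step 2: quality of the anchors.** Fix a stage $j$ and condition on the past. By (4) and Lemma 4, a score is within $(2d+2)\eta$ of $\mathrm{dep}(D\mid S_j)$ with probability at least $1-\eta$. Both quantities lie in $[0,2]$, so the expected score is within $(2d+4)\eta$ of $\mathrm{dep}(D\mid S_j)$.

Different pulls use different rounds, so the guarantee of median elimination applies. With probability at least $1-\eta$,
$$\mathrm{dep}(D_j\mid S_j)\ge\Gamma(S_j)-(4d+10)\eta.$$
It follows that $\mathbb E\,\Gamma(S_j)\le\mathbb E\,\mathrm{dep}(D_j\mid S_j)+(4d+12)\eta$.

Lemma 3 holds for every realization of the sets $D_j$. Averaging over $j$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\,\Gamma(S)\le\sqrt{\frac{2d\log m}{J}}+(4d+12)\eta\le C\eta.\tag{5}$$

**Step 3: accuracy of the predictions.** Let $D\subseteq[L]\setminus S$ with $|D|\le K$. Given $X_S=x$, the law of $X_D$ is an $m$-mixture. Apply Lemma 2 to it, bound the maximum by a sum, and average over $x$ using Jensen's inequality. This gives
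$$\mathrm{dep}(D\mid S)\le C(4K+1)^m\Big(\sum_{D'\subseteq D,\ |D'|\le d}\mathrm{dep}(D'\mid S)\Big)^\beta\le CK^{m+d}\,\Gamma(S)^\beta.$$

Let $\mathcal G$ be the event that all fits in line 4 have error at most $\eta$ and that $|\hat c_i-c_i|\le\eta$ for all $i$. By (4) and Hoeffding's inequality, $\mathbb P(\mathcal G)\ge1-2\eta$.

For $|B|\le K$, put $D=B\setminus S$. Then $f(B)$ and $\hat f(B)$ are the probabilities of the same event under $P_{S\cup D}$ and $\hat\Pi$. On $\mathcal G$, Lemma 4 gives
$$|\hat f(B)-f(B)|\le\zeta:=CK^{m+d}\,\Gamma(S)^\beta+(2K+1)\eta.$$
By (1), every list of length at most $K$ then satisfies
$$|\hat\mu(I)-\mu(I)|\le(K+1)\zeta+K\eta.\tag{6}$$

**Step 4: loss of the final list.** Let $I^*$ be as in Assumption 1. Its expected number of tests is $\sum_{k=1}^{|I^*|}f(I^*_{\le k-1})\le H$, and the summands are nonincreasing. If $|I^*|>K$, then $f(I^*_{\le K})\le H/K$. By (1), truncating $I^*$ after $K$ options loses at most $H/K$.

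On $\mathcal G$, the list $\hat I$ loses at most twice the right-hand side of (6) relative to this truncation. Outside $\mathcal G$, it loses at most $K+1$ relative to $I^*$. By (5), Jensen's inequality and the choice of $\eta$,
$$\mathbb E[\mu(I^*)-\mu(\hat I)]\le\frac HK+CK^{m+d+1}\eta^\beta=\frac{H+C}{K}.\tag{7}$$

**Step 5: length of exploration.** Every call of Fit has $|U|\le dJ+d$. It therefore takes at most $C\eta^{-a}\log(2/\gamma)$ rounds, where $a$ depends only on $m$.

Line 2 makes at most $CJL^d\eta^{-2}\log(1/\eta)$ calls, each with $\gamma=\eta$. Line 4 takes at most $CL\log(2L)$ rounds times a fixed power of $1/\eta$, and $L\log(2L)\le L^d$ because $d\ge2$. Since $1/\eta$ is a fixed power of $K$, exploration takes at most $CL^dK^b$ rounds, where $b\ge1$ depends only on $m$.

Each of these rounds plays at most $2m-1$ options, so it loses at most $2m$. Together with (7),
$$R_T\le CL^dK^b+\frac{(H+C)T}{K}.$$
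Set $\alpha=1/(b+1)$. The choice in line 1 satisfies $(T/L^d)^\alpha\le K\le3(T/L^d)^\alpha$. Both terms are then at most $CHT(L^d/T)^\alpha$. □

## D Proof of Theorem 3

### D.1 The Construction

We use two classical facts. First, a smooth complex projective plane curve of degree $r$ is a compact connected Riemann surface of genus $g=(r-1)(r-2)/2$. Second, a surface of genus $g\ge2$ has finitely many Weierstrass points [Farkas and Kra, 1992, Section III.5]. At any other point $p$, a meromorphic function with no pole outside $p$, and with pole order at most $g$ at $p$, is constant.

**The curve.** Let $r=\lceil\sqrt{2d}\rceil+2$, so that $g\ge d$. Let $\mathcal C$ be the projective closure of
$$x^r=h(y),\qquad h(y)=\prod_{k=1}^r(y-k).$$
An affine singular point would satisfy $x=0$ and $h(y)=h'(y)=0$, which is impossible. The line at infinity meets $\mathcal C$ in the $r$ distinct points with $x^r=y^r$, so these are smooth points as well. Thus $\mathcal C$ is smooth.

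**The lines.** For all sufficiently small real $s$ and $a$, the polynomial $(s+ay)^r-h(y)$ has degree $r$ and $r$ simple real roots. The line $x=s+ay$ then meets $\mathcal C$ transversally in $r$ real affine points, and nowhere else.

The real points of $\mathcal C$ near $(0,1)$ form an arc. On this arc, choose a non-Weierstrass point $p=(x_0,y_0)$ sufficiently close to $(0,1)$. Choose distinct, sufficiently small reals $a_1,\dots,a_d$, and define
$$\ell_j=x-x_0-a_j(y-y_0),\qquad v_j=1/\ell_j.$$
As a meromorphic function on $\mathcal C$, each $v_j$ has $r$ poles. They are simple and real, and one of them is $p$. Two of the lines meet only at $p$, so no other pole is shared. All the $v_j$ vanish at the point at infinity $p_\infty=(1:1:0)$.

**The function space.** Let $W$ be the real span of the functions $v_B=\prod_{j\in B}v_j$ on $\mathcal C$, for $B\subseteq[d]$. Multiplication by $\prod_j\ell_j$ maps $W$ injectively into the restrictions to $\mathcal C$ of real polynomials of degree at most $d$. Substituting $h(y)$ for $x^r$ does not raise the degree. These restrictions are therefore spanned by the monomials $x^iy^k$ with $i<r$ and $k\le d$, and
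$$\dim W\le r(d+1).\tag{8}$$

Let $\Omega$ be the set of real affine points of $\mathcal C$ that lie on none of the lines.

**Lemma 5.** *Every $\phi\in W$ that is bounded below on $\Omega$ is constant.*

*Proof.* Let $q\ne p$ be a pole of some $v_j$. No other $v_i$ has a pole at $q$, and each $v_B$ contains $v_j$ at most once. Hence $\phi=\kappa/\ell_j+O(1)$ near $q$, for some real $\kappa$.

By transversality, $\ell_j$ takes both signs on points of $\Omega$ arbitrarily close to $q$. Since $\phi$ is bounded below, $\kappa=0$.

Thus $\phi$ has no pole outside $p$, and its pole order at $p$ is at most $d\le g$. Since $p$ is not a Weierstrass point, $\phi$ is constant. □

**The mixture.** Let $\mathcal H=\{\lambda\in W^*:\lambda(1)=1\}$, an affine space of dimension $\dim W-1$. Each $q\in\Omega$ defines an element $\mathrm{ev}_q:\phi\mapsto\phi(q)$ of $\mathcal H$.

The convex hull of these elements is all of $\mathcal H$. Otherwise, by separation, some nonconstant affine function on $\mathcal H$ would be bounded below on the hull. Such a function has the form $\lambda\mapsto\lambda(\phi)$ for a nonconstant $\phi\in W$, which contradicts Lemma 5.

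For $\phi\in W$, the function $\phi$ is holomorphic at $p_\infty$, and $\phi\prod_j\ell_j$ is holomorphic at $p$. We can therefore define the linear functional
$$\lambda(\phi)=\phi(p_\infty)+\Big(\phi\prod_{j=1}^d\ell_j\Big)(p).$$
Every $v_j$ vanishes at $p_\infty$ and every $\ell_j$ vanishes at $p$, so
$$\lambda(v_B)=\mathbf 1\{B=\varnothing\}+\mathbf 1\{B=[d]\}.$$
In particular, $\lambda$ is real and belongs to $\mathcal H$.

By Carathéodory's theorem, $\lambda=\sum_zw_z\,\mathrm{ev}_{q_z}$ is a convex combination of at most $\dim W$ evaluations. The functions $u_j(z)=v_j(q_z)$ satisfy $\mathbb E[u_B]=\lambda(v_B)$, so they form a hidden parity of order $d$. By (8), it has at most $(d+1)(\sqrt{2d}+3)$ types. This proves part (a).

### D.2 The Converse

Take a hidden parity of order $d$ on $m$ types, and delete the types of probability zero. Then $\mathbb E[\phi\psi]$ is an inner product on the functions of the type. For $A\subseteq[d]$, let $V_A=\mathrm{span}\{u_B:B\subseteq A\}$.

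**Lemma 6.** *(i) If $A$ and $A'$ are disjoint and $A\cup A'\ne[d]$, then $V_A\cap V_{A'}$ consists of the constants, and $\dim V_A+\dim V_{A'}\le m+1$.*

*(ii) If $\varnothing\ne A\subsetneq[d]$, then $u_A\notin\mathrm{span}\{u_B:B\subsetneq A\}$.*

*Proof.* (i) For $\phi\in V_A$ and $\psi\in V_{A'}$, we have $\mathbb E[\phi\psi]=\mathbb E[\phi]\,\mathbb E[\psi]$, as one checks on the spanning products. The mean-zero subspaces of $V_A$ and $V_{A'}$ are therefore orthogonal to each other and to the constants.

(ii) The function $u_{[d]\setminus A}$ is orthogonal to every $u_B$ with $B\subsetneq A$, but not to $u_A$. □

Let $e_k$ be the average of $\dim V_A-1$ over all $k$-sets $A$. Then $e_0=0$ and $e_1=1$.

Fix $k\ge1$ with $2k<d$. Choose distinct $i_1,\dots,i_k,j_1,\dots,j_k\in[d]$ uniformly at random. For $0\le s\le k$, define
$$A_s=\{j_1,\dots,j_s,i_{s+1},\dots,i_k\},\qquad U_s=V_{A_0}\cap\dots\cap V_{A_s}.$$
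Since $U_{s-1}\subseteq V_{A_{s-1}}$,
$$\begin{aligned}\dim U_{s-1}-\dim U_s&=\dim(U_{s-1}+V_{A_s})-\dim V_{A_s}\\&\le\dim(V_{A_{s-1}}+V_{A_s})-\dim V_{A_s}\\&\le\dim V_{A_{s-1}\cup A_s}-1-\dim V_{A_s}.\end{aligned}$$
The last line is Lemma 6(ii), applied to the $(k+1)$-set $A_{s-1}\cup A_s$.

The sets $A_0$ and $A_k$ are disjoint, so $\dim U_k=1$ by Lemma 6(i). Summing over $s=1,\dots,k$ and taking expectations gives $e_k\le k(e_{k+1}-e_k-1)$. Equivalently,
$$\frac{e_{k+1}}{k+1}\ge\frac{e_k}{k}+\frac1{k+1}.$$
It follows that $e_k\ge k\sum_{i=1}^k1/i\ge k\log(k+1)$ for all $0\le k\le d/2$.

Finally, take $k=\lfloor d/2\rfloor$ and $k'=d-1-k$. Both $k+1$ and $k'+1$ are at least $d/2$. Averaging Lemma 6(i) over disjoint sets of sizes $k$ and $k'$ gives
$$m\ge1+e_k+e_{k'}\ge1+(d-1)\log(d/2).$$
This proves part (b). The asymptotic bounds on $d_m$ follow by inverting (a) and (b).

### D.3 Small Numbers of Types

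Let $s_1$ and $s_2$ be independent uniform signs. Then $(s_1,s_1)$ is a hidden parity of order two on two types, and $(s_1,s_2,s_1s_2)$ is one of order three on four types.

If $d\ge3$, the functions $1,u_1,\dots,u_d$ are nonzero and pairwise orthogonal. Hence $m\ge d+1\ge4$.

If $d\ge4$, then $u_1u_2$ is also orthogonal to $1,u_3,\dots,u_d$. If $m=d+1$, this would place $u_1u_2$ in the span of $u_1$ and $u_2$, contradicting Lemma 6(ii). Hence $m\ge d+2\ge6$.

Therefore $d_2=d_3=2$ and $d_4=d_5=3$. □
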